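# Information-Theoretic Limits of Multiclass Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Histogram binning calibrates any classifier, but with $K$ classes it can need exponentially many bins to retain the accuracy of the model. We determine when this cost is inherent. For every model, input distribution and bounded proper loss, we characterize the smallest true calibration error attainable from $n$ labels at excess loss $\delta$, with no assumption on the labels. It is the root mean square of the $n$ largest canonical correlations of a channel, minimized over channels that preserve the loss. The characterization holds up to a factor $\mathrm{poly}(K,1/\delta)\sqrt{\log n}$ and a constant rescaling of $\delta$. We also find the worst-case number of labels needed for calibration error $\varepsilon\le\sqrt\delta$: under the log loss it is $\varepsilon^{-2}(\Theta(1)/\delta)^{(K-1)/2}$. In contrast, Lipschitz networks on near-Gaussian inputs need only quasi-polynomially many labels, even when every accurate predictor takes exponentially many values.

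## 1 Introduction

A classifier is calibrated if the conditional distribution of the label, given the predicted probability vector, equals that vector. Modern models often lack this property [1], so they are recalibrated on labeled data. Calibration alone is easy to obtain by predicting the class frequencies. The real task is to obtain it without losing the accuracy of the model.

For binary labels, histogram binning [2] solves this task without distributional assumptions [3, 4]. Futami and Fujisawa [5] bound its *true calibration error* (TCE), including when the training data are reused, and leave the multiclass setting open. Applying binning to the simplex gives bounds exponential in $K$. This raises two questions. Can a better method avoid the exponential cost? And which property of a model determines how many labels it needs?

We answer the second question by a rate–distortion formula (Corollary 1). Its main part is a lower bound against all algorithms (Theorem 2). It shows that a two-stage method is nearly optimal for every model: pass the input through a noisy channel chosen *without labels*, then estimate the label distribution at the channel output by a linear smoother. The cost is governed by the spectrum of the channel, and can be small even when the channel has very many outputs.

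The answer to the first question depends on the model. In the worst case, binning is essentially optimal (Theorem 3). For a broad class of networks, it is exponentially wasteful (Theorem 4 and Proposition 1).

## 2 Preliminaries

Let $X\sim\mu$ take values in a standard Borel space, and let $Y\in\{e_1,\dots,e_K\}$ be a one-hot label, $K\ge2$. The label function $\eta(x)=\mathbb E[Y\mid X=x]$ is an arbitrary measurable map into the simplex $\Delta_K$. The model is a fixed map $f$ into $\Delta_K$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $c,C$ for positive absolute constants.

### 2.1 Calibration error and recalibration

A loss assigns a vector $\ell(p)=(\ell_y(p))_{y\le K}$ to each $p\in\Delta_K$. It is *proper* if
$$D(m,p):=\langle m,\ell(p)-\ell(m)\rangle\ge0\quad\text{for all }m,p .$$
The Brier loss has $D(m,p)=\|m-p\|^2$, and the log loss has $D(m,p)=\mathrm{KL}(m\|p)$.

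A predictor $g$ maps $X$, possibly at random, to $P\in\Delta_K$. Its calibration error and excess loss are
$$\mathrm{TCE}_\eta(g)=\mathbb E\big\|\mathbb E[Y\mid P]-P\big\|_1,\qquad \mathrm{exc}_\eta(g)=\mathbb E\langle Y,\ell(P)-\ell(f(X))\rangle .$$

A *recalibrator* maps $n$ i.i.d. pairs $(X_k,Y_k)$ and a random seed to a predictor. It is **$(\varepsilon,\delta)$-valid** for $(f,\mu)$ if, for every $\eta$,
$$\mathbb E\,\mathrm{TCE}_\eta(g)\le\varepsilon\quad\text{and}\quad\mathbb E\,\mathrm{exc}_\eta(g)\le\delta ,$$
where the expectations are over the sample and the seed. Let $\varepsilon_n(\delta)$ be the infimum of the attainable $\varepsilon$. Unless stated otherwise, the recalibrator knows $f$ and $\mu$, so only labels are counted.

### 2.2 Cost of binning and limitation of existing work

For $K=2$, binning with $N$ bins has expected TCE $\mathcal O(\sqrt{N/n})$ [5]. This is an upper bound for one method. For large $K$, *testing* calibration requires exponentially many samples [6], but a recalibrator need not test anything. Indeed, Theorem 3 shows that under the Brier loss, polynomially many labels suffice for each fixed $\delta$. The testing bound therefore does not determine the cost of recalibration.

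### 2.3 Channels and canonical correlations

A *channel* $\kappa$ is a Markov kernel from $X$ to an output $U$, together with a decoder $q(U)\in\Delta_K$. Its *distortion* is the worst-case excess loss of the decoder:
$$\mathrm{dist}(\kappa)=\sup_\eta\ \mathbb E\langle\eta(X),\ell(q(U))-\ell(f(X))\rangle .$$

Define the operator $A$ on $L^2(\mu)$ by $\langle\varphi,A\varphi\rangle=\mathbb E(\mathbb E[\varphi(X)\mid U])^2$. Its eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ are the squared canonical correlations of $X$ and $U$. Set
$$\psi_n(\kappa)^2=\frac{\lambda_1+\dots+\lambda_n}{n},\qquad \Psi_n(\delta)=\inf_{\mathrm{dist}(\kappa)\le\delta}\psi_n(\kappa).$$
For general $A$, the numerator means the supremum of $\sum_j\langle\varphi_j,A\varphi_j\rangle$ over at most $n$ orthonormal functions. The quantity $\Psi_n$ depends only on $f$, $\mu$ and $\ell$. A channel with $N$ outputs has $\psi_n\le\sqrt{N/n}$, which recovers the rate of binning.

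## 3 Analysis of the optimal TCE for a given model

**Assumption 1.** The loss is proper and $0\le\ell_y(p)\le1$ for all $y$ and $p$.

We first show that every channel yields a recalibrator.

**Theorem 1 (Upper bound).** *Under Assumption 1, for every channel $\kappa$ there is a $(t,\ \mathrm{dist}(\kappa)+t)$-valid recalibrator with $n$ labels, where $t=\sqrt{2K}\,\psi_n(\kappa)$.*

*Proof sketch.* Estimate the coefficients of $\eta$ on the eigenfunctions of $A$ with eigenvalue above $\psi_n^2$. The channel damps the remaining components, so they need not be learned. See Appendix B.1.

Our main result is the converse.

**Theorem 2 (Lower bound).** *Suppose that $\ell\ge0$ and $\ell_y(f(x))\le1$ for all $x,y$. Let $0<\delta\le1/10$. Every $(\varepsilon,\delta)$-valid recalibrator with $n$ labels satisfies*
$$\varepsilon\ \ge\ \frac{\delta^{5/2}}{21\sqrt{\log(17n/\delta)}}\ \Psi_n(10\delta).$$

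*Proof sketch.* A minimax argument gives one feature map that every loss-preserving channel must partly transmit. We draw the labels from a Gaussian probit model on these features, scaled so that $n$ labels leave every direction uncertain. A calibrated predictor must suppress this uncertainty. By erasing a small fraction of its outputs, we turn it into a loss-preserving channel that suppresses the features themselves. See Appendix B.2.

**Corollary 1 (Characterization).** *Under Assumption 1, for all $f,\mu,K,n$ and $0<\delta\le1/10$,*
$$\frac{\delta^{5/2}}{21\sqrt{\log(17n/\delta)}}\,\Psi_n(10\delta)\ \le\ \varepsilon_n(\delta)\ \le\ \frac{6\sqrt K}{\delta}\,\Psi_n(\delta/2).$$

*Proof.* The lower bound is Theorem 2. If $\sqrt{2K}\,\Psi_n(\delta/2)<\delta/2$, apply Theorem 1 to nearly optimal channels. Otherwise the right-hand side exceeds $2$, and we may output $f$ itself. ∎

**Comparison with existing work:** The guarantees in [3, 4, 5] concern binning. Theorem 2 covers algorithms that use the inputs, adapt their bins to the labels, or retrain the model. It also constrains training. A learner whose expected loss is always within $\delta$ of the best model in a class $\mathcal F$ is a recalibrator for each $f\in\mathcal F$. It obeys the bound for the hardest such $f$, however it splits or reuses its data.

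**Regarding the log loss:** If $f_y(x)\ge e^{-B}$ for all $x,y$, then Theorem 2 applies to the log loss divided by $B$. When $t\le1/2$, the construction of Theorem 1 gives a $(3t,\ \mathrm{dist}(\kappa)+5t\log(K/t))$-valid recalibrator (Appendix B.1).

## 4 Label complexity with many classes

### 4.1 Worst-case analysis

Let $n^*(\varepsilon,\delta)$ be the least $n$ for which a recalibrator that is given $f$, but not $\mu$, is $(\varepsilon,\delta)$-valid for all $(f,\mu)$. Let $\mathcal N(r)$ be the Euclidean covering number of $\Delta_K$ at radius $r$. In the worst case, a direct argument avoids the polynomial slack in $\delta$ of Corollary 1.

**Theorem 3 (Worst-case label complexity).** *Let $K\ge2$ and $0<\varepsilon^2\le\delta\le c$. Then*
$$\begin{aligned}
\varepsilon^{-2}(c/\delta)^{(K-1)/2}&\le n^*(\varepsilon,\delta)\le\varepsilon^{-2}(C/\delta)^{(K-1)/2}&&\text{(log loss)},\\
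c\,\varepsilon^{-2}\mathcal N(C\sqrt\delta)&\le n^*(\varepsilon,\delta)\le CK\varepsilon^{-2}\mathcal N(c\sqrt\delta)&&\text{(Brier loss)}.
\end{aligned}$$
*The upper bounds are attained by randomized histogram binning. The lower bounds hold even when $\mu$ is known.*

*Proof sketch.* Place the predictions on a packing of the simplex. A predictor with small excess loss must reveal the packing point, so it must learn the label distribution at most of these points. See Appendix C.1.

For fixed $K$, both losses have $n^*\asymp\varepsilon^{-2}\delta^{-(K-1)/2}$. They separate as $K$ grows. The log loss needs $e^{\Theta(K)}$ labels already at small constant $\varepsilon$ and $\delta$. The Brier loss needs $\varepsilon^{-2}K^{\Theta(1/\delta)}$ labels when $K\ge\delta^{-2}$.

### 4.2 Avoiding the exponential cost

The hard models above have isolated predictions, which small noise cannot mix. Other models behave differently.

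**Assumption 2.** The input $X\in\mathbb R^d$ has a density $p$ with respect to the standard Gaussian measure $\gamma$, with $\int p^2\,d\gamma\le\Lambda$. The model is $f=\mathrm{softmax}(F)$, and each logit $F_y$ is $L$-Lipschitz.

Here $X$ may be a hidden representation. The label function remains arbitrary.

**Theorem 4 (Lipschitz networks).** *Under Assumption 2 and the log loss, for $\varepsilon,\delta\in(0,1/2)$ there is an $(\varepsilon,\delta)$-valid recalibrator with $n=(9d+9)^k$ labels, where*
$$k=\mathcal O\Big(\Big(1+\frac{L^2\log(2K\Lambda)}{\delta^2}\Big)\log\frac{K\Lambda}{\varepsilon\delta}\Big).$$
*It does not need to know $p$, and it uses $\mathrm{poly}(n)$ arithmetic operations.*

*Proof sketch.* A small amount of Gaussian noise preserves the loss and damps high Hermite degrees geometrically. See Appendix C.2.

For fixed $L,\delta$ and for $d,\Lambda,1/\varepsilon$ polynomial in $K$, this is $\exp(\mathcal O(\log^3K))$ labels. Binning cannot match it, and no method reduces it to a polynomial.

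**Proposition 1.** *For $K=4d$, there is a model satisfying Assumption 2 with $L=3$ and $\Lambda=1$ such that the following hold under the log loss, for each fixed $0<\delta\le10^{-3}$ and all large $K$.*

1. *If $\eta=f$, every predictor with excess loss at most $\delta$ takes at least $e^{cK}$ values.*
2. *Every $(1/K,\delta)$-valid recalibrator uses at least $K^{c(\log K)/\delta}$ labels.*

The proof is in Appendix C.3.

## 5 Related work

Gupta, Podkopaev and Ramdas [3] showed that distribution-free calibration of deterministic binary predictors forces a form of discretization. Theorem 2 is a quantitative, model-dependent counterpart that also covers randomized predictors. The trade-off between calibration and accuracy for binary binning methods is studied in [7, 8].

Hu, Tian and Yang [9] proved that online binary $(\varepsilon,\varepsilon^2)$-recalibration takes about $\varepsilon^{-3}$ rounds, which agrees with Theorem 3 at $K=2$ and $\delta=\varepsilon^2$. Bairaktari and Nguyen [10] obtained sample-efficient multiclass recalibration for a weaker error measure. Peng [11] obtained online calibration in a number of rounds polynomial in $K$, without a reference model to match. Other characterizations of sample complexity concern outcome indistinguishability [12] and multicalibration [13]. To our knowledge, none of these works characterizes the label complexity of a given multiclass model.

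Several of our tools are borrowed. Noise is used to regularize calibration errors in [14, 15]. Sums of leading squared canonical correlations appear as an information measure in [16]. Comparing linear estimators with Gaussian priors is classical; see [17]. Our setting adds the difficulty that the algorithm chooses the quantity to be estimated after seeing the labels. Theorem 4 adapts the low-degree method for Gaussian inputs [18].

## 6 Conclusion and limitations

The number of labels needed to calibrate a model is governed by the spectrum of the best loss-preserving channel. Binning is essentially optimal in the worst case, but can be exponentially suboptimal for an individual model.

Corollary 1 leaves polynomial factors in $K$ and $1/\delta$, and rescaling $\delta$ can change constants in exponents. We do not give an efficient way to find the best channel in general. Our upper bounds use randomized predictors, and all guarantees are in expectation. Theorem 3 does not cover $\delta<\varepsilon^2$.

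## A Auxiliary lemmas and facts

**Feature form of $\psi_n$.** Call a map $z$ into a Euclidean space *admissible* if $\mathbb E\|z(X)\|^2\le1$ and $\|\mathbb E zz^\top\|\le1/n$. Then
$$\psi_n(\kappa)^2=\sup_{z\text{ admissible}}\mathbb E\|\mathbb E[z\mid U]\|^2. \tag{1}$$
Indeed, after a rotation, $z_j=\sqrt{c_j}\varphi_j$ with orthonormal $\varphi_j$, $0\le c_j\le1/n$ and $\sum_jc_j\le1$. The objective is linear in $(c_j)$. At a vertex of this polytope, at most $n$ entries equal $1/n$ and the rest vanish.

By Cauchy–Schwarz, every event $\mathcal B$ satisfies
$$\Pr(\mathcal B)\,\|\mathbb E[z\mid\mathcal B]\|^2\le\|\mathbb Ezz^\top\|. \tag{2}$$

**Predicting from a channel output.** Let $m=\mathbb E[Y\mid U]$, and let $P$ be a function of $U$. Jensen's inequality and the properness bound $\langle m,\ell(m)\rangle\le\langle m,\ell(q(U))\rangle$ give
$$\mathrm{TCE}\le\mathbb E\|m-P\|_1,\qquad\mathrm{exc}\le\mathrm{dist}(\kappa)+\mathbb E D(m,P). \tag{3}$$
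Under Assumption 1, $D(m,P)\le\langle m-P,\ell(P)-\ell(m)\rangle\le\|m-P\|_1$.

For the log loss, suppose that $\hat m\in\Delta_K$ satisfies $\mathbb E\|\hat m-m\|_1\le t\le1/2$. Put $P=(1-t)\hat m+t\mathbf 1/K$ and $m'=(1-t)m+t\mathbf 1/K$. Properness gives
$$D(m,P)\le\langle m-P,\ell(P)-\ell(m')\rangle+D(m,m')\le\|m-P\|_1\log(K/t)+2t .$$
Hence
$$\mathbb E\|m-P\|_1\le3t,\qquad\mathbb ED(m,P)\le5t\log(K/t). \tag{4}$$

**Lemma 1.** *Let $H$ be a sum of $n$ independent copies of $aa^\top$, where $\|a\|\le1$ and $\|\mathbb Eaa^\top\|\le1/n$. Then $\mathbb Ee^{\|H\|}\le6n$.*

*Proof.* Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_kZ_k\le\operatorname{tr}\exp\sum_k\log\mathbb Ee^{Z_k}$ [19, Lemma 3.4]. Since $e^{aa^\top}\preceq\mathrm{Id}+(e-1)aa^\top$, we get $\mathbb E\operatorname{tr}e^H\le\operatorname{tr}e^{(e-1)\mathbb EH}$. Now $\|\mathbb EH\|\le1$ and $\operatorname{tr}\mathbb EH\le n$, so
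$$\mathbb Ee^{\|H\|}-1\le\mathbb E\operatorname{tr}(e^H-\mathrm{Id})\le(e^{e-1}-1)n\le5n.\qquad∎$$

**Lemma 2.** *Let $W\sim N(\bar w,\Sigma)$, let $(a_i)$ be finitely many vectors, and let $\pi$ be a probability vector. Put*
$$Q=\sum_i\pi_i\big(2\Phi(\langle a_i,W\rangle)-1\big),\qquad M=\inf_{s\in\mathbb R}\mathbb E|Q-s| .$$
*There are weights $\omega_i\in[0,1]$ such that*
$$1-\omega_i\le\tfrac12\mathbb E\langle a_i,W\rangle^2\quad\text{and}\quad\Big\|\Sigma^{1/2}\sum_i\pi_i\omega_ia_i\Big\|\le5M .$$

*Proof.* Write $W=\bar w+\Sigma^{1/2}G$ with $G$ standard Gaussian, and let $\xi,\xi'$ be further independent standard normals. For $\|h\|\le1$, define
$$Z_h=\langle h,G\rangle+\sqrt{2-\|h\|^2}\,\xi',\qquad J(h)=\mathbb E[Q\operatorname{sign}Z_h].$$
Then $J(0)=0$. Also $|J|\le M$, because $\operatorname{sign}Z_h$ has mean zero. Moreover,
$$J(h)=\sum_i\pi_i\,\mathbb E\big[\operatorname{sign}(\langle a_i,W\rangle+\xi)\operatorname{sign}Z_h\big].$$

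Put $m_i=\langle a_i,\bar w\rangle$ and $s_i^2=a_i^\top\Sigma a_i$. The $i$th Gaussian pair has means $(m_i,0)$, variances $(1+s_i^2,2)$ and covariance $c_i=\langle\Sigma^{1/2}a_i,h\rangle$. Plackett's identity [20] states that, for fixed means and variances, the derivative of the positive-quadrant probability with respect to the covariance is the density at the origin. The expected product of signs has four times this derivative. Thus
$$\nabla J(h)=\frac{\sqrt2}{\pi}\,\Sigma^{1/2}\sum_i\pi_i\omega_i(h)a_i,\qquad\omega_i(h)=\tau_i^{-1/2}e^{-m_i^2/(2\tau_i)},$$
where $\tau_i=1+s_i^2-c_i^2/2\in[1,1+s_i^2]$. For every $h$ we have $e^{-(m_i^2+s_i^2)/2}\le\omega_i(h)\le1$, which gives the first claim.

The function $J(h)-M\|h\|^2$ vanishes at $0$ and is nonpositive on the unit sphere. It therefore has an interior maximizer, at which $\|\nabla J\|\le2M$. Since $\sqrt2\,\pi<5$, the second claim follows. ∎

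If $M>0$, the slack in the constant lets us take the first suitable $h$ from a fixed countable dense set. If $M=0$, any $h$ works. So the weights can be chosen measurably in $(\bar w,\Sigma,\pi)$.

## B Proofs of Section 3

### B.1 Proof of Theorem 1

Write $\psi=\psi_n(\kappa)$ and $T\varphi=\mathbb E[\varphi(X)\mid U]$, so that $A=T^*T$. The spectral subspace of $A$ for $(\psi^2,1]$ has dimension less than $n$. Otherwise, $n$ orthonormal vectors in it would contradict the definition of $\psi$. Let $(\varphi_j)$ be an orthonormal eigenbasis of this subspace, and let $\Pi$ be the projection onto it. Define
$$\hat c_j=\frac1n\sum_{k=1}^n\varphi_j(X_k)Y_k,\qquad\tilde m=\sum_j\hat c_j\,T\varphi_j .$$

Each $\hat c_j$ is unbiased for $\mathbb E[\varphi_j\eta]$ and has mean squared error at most $1/n$. The functions $T\varphi_j$ are orthogonal with squared norms $\lambda_j$. They are also orthogonal to each $T(\eta_y-\Pi\eta_y)$. Since $m=T\eta$ and $\sum_y\mathbb E\eta_y^2\le1$,
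$$\mathbb E\|\tilde m-m\|^2\le\frac1n\sum_j\lambda_j+\psi^2\le2\psi^2 .$$

Let $\hat m$ be the Euclidean projection of $\tilde m$ onto $\Delta_K$. Then $\mathbb E\|\hat m-m\|_1\le\sqrt{2K}\,\psi$. The predictor draws $U$ and outputs $\hat m(U)$, and (3) completes the proof. For the log loss, also use (4). ∎

### B.2 Proof of Theorem 2

Write $\Psi=\Psi_n(10\delta)$ and $R=\log(17n/\delta)$.

**Step 1: a feature map that every accurate channel transmits.** Partition the input space into finitely many cells on which each $\ell_y(f(x))$ varies by at most $\delta$. Ignore null cells, and let $I$ be the cell of $X$. In this proof, channels and label functions depend on $X$ only through $I$. Define the *profile* of a channel by
$$\Gamma_i=\mathbb E[\ell(q(U))-\ell(f(X))\mid I=i]\in[-1,\infty]^K .$$
Then $\mathrm{exc}_\eta(\kappa):=\mathbb E\langle\eta_I,\Gamma_I\rangle$ satisfies $\mathrm{dist}(\kappa)\le\max_\eta\mathrm{exc}_\eta(\kappa)+\delta$. Hence every channel has $\psi_n(\kappa)\ge\Psi$ or $\max_\eta\mathrm{exc}_\eta(\kappa)>9\delta$.

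In (1), we may replace $z$ by $\mathbb E[z\mid I]$. The kernels $\langle z_i,z_j\rangle$ of admissible maps form the compact convex set of operators $S$ with $0\preceq S\preceq\mathrm{Id}/n$ and $\operatorname{tr}S\le1$. The objective in (1) equals $\operatorname{tr}(AS)$. Thus, for every channel with finite profile,
$$\max_{s\in[0,1],\,S,\,\eta}\Big\{s\big(\operatorname{tr}(AS)-\Psi^2\big)+(1-s)\big(\mathrm{exc}_\eta(\kappa)-9\delta\big)\Big\}\ge0 .$$

The pairs $(A,\Gamma)$ form a convex set, since we can choose between two channels by a coin and append the coin to the output. The expression is affine in $(A,\Gamma)$. It is also affine in $(s,sS,(1-s)\eta)$, which ranges over a compact convex set. By the minimax theorem, one triple $(s,S,\eta^0)$ makes it nonnegative for all these channels. Therefore there are $\eta^0$ and an admissible $z$ such that, for every channel with finite profile,
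$$\mathrm{exc}_{\eta^0}(\kappa)<9\delta\quad\Longrightarrow\quad\mathbb E\|\mathbb E[z_I\mid U]\|^2\ge\Psi^2. \tag{5}$$
If $s=0$, no channel satisfies the premise, so (5) still holds.

**Step 2: a prior on the labels.** Put $t_i=(1+\delta\|z_i\|^2)^{-1/2}$ and $a_i=\sqrt\delta\,t_iz_i$. Then
$$\|a_i\|\le1,\qquad\mathbb E\|a_I\|^2\le\delta,\qquad\|\mathbb Ea_Ia_I^\top\|\le1/n .$$
Draw $W\sim N(0,\mathrm{Id})$ and set
$$\eta_i^W=(1-2\delta)\eta_i^0+\delta\frac{\mathbf 1}{K}+\delta\big[\Phi(\langle a_i,W\rangle)e_1+\Phi(-\langle a_i,W\rangle)e_2\big].$$

The label $Y_k$ can be generated from independent coins and the sign of $O_k=\langle a_{I_k},W\rangle+\xi_k$, where $\xi_k$ is standard normal. Let $\Omega$ collect all $X_k$, $O_k$, the coins and the seed. The output $g$ of the recalibrator is a function of $\Omega$. Given $\Omega$, the vector $W$ is Gaussian with covariance
$$\Sigma=(\mathrm{Id}+H)^{-1},\qquad H=\sum_{k=1}^na_{I_k}a_{I_k}^\top .$$
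By Lemma 1 and Markov's inequality, $1+\|H\|\le R$ with probability at least $1-\delta$.

**Step 3: consequences of validity.** Draw a fresh input with cell $I$ and prediction $P$. Given $\Omega$, the pair $(I,P)$ is independent of $W$. Let $\pi_i=\Pr(I=i\mid\Omega,P)$. Apply Lemma 2 conditionally on $(\Omega,P)$ to obtain $Q$, $M$ and $(\omega_i)$.

The first coordinate of $\mathbb E[Y\mid\Omega,W,P]-P$ equals $\delta Q/2$ plus a function of $(\Omega,P)$. Averaging the TCE guarantee over $W$ gives
$$\mathbb EM\le2\varepsilon/\delta. \tag{6}$$
Put $b_i=\omega_it_i\in[0,1]$. Then
$$\mathbb E(1-b_I)\le\tfrac12\mathbb E\langle a_I,W\rangle^2+\tfrac\delta2\mathbb E\|z_I\|^2\le\delta. \tag{7}$$
When $1+\|H\|\le R$, Lemma 2 also gives
$$\Big\|\sum_i\pi_ib_iz_i\Big\|\le5M\sqrt{R/\delta}. \tag{8}$$

Let $\kappa_0$ be the following channel. On cell $i$, it simulates $\Omega$ independently, draws an input from $\mu(\cdot\mid I=i)$, applies $g$, and outputs $(\Omega,P)$ with decoder $P$. Excess losses are at least $-1$, so averaging the loss guarantee over $W$ gives
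$$\delta\ge(1-2\delta)\,\mathrm{exc}_{\eta^0}(\kappa_0)+\delta\,\mathrm{exc}_{\mathbf 1/K}(\kappa_0)-\delta .$$
Thus $\kappa_0$ has a finite profile, and $\mathrm{exc}_{\eta^0}(\kappa_0)\le3\delta/(1-2\delta)<4\delta$.

**Step 4: erasure.** Call $(\Omega,P)$ *good* if
$$1+\|H\|\le R,\qquad M\le2\varepsilon/\delta^2,\qquad\sum_i\pi_ib_i\ge\tfrac12 .$$
By Step 2, (6) and (7), these conditions fail with probabilities at most $\delta$, $\delta$ and $2\delta$.

Define $\kappa_1$ by running $\kappa_0$ and keeping a good output with probability $b_I$. In all other cases, $\kappa_1$ outputs a symbol $\bot$, decoded as $f(x_0)$ for a fixed $x_0$. By (7), $\Pr(\bot)\le5\delta$. An erasure increases the loss by at most $1$. So $\kappa_1$ has a finite profile and $\mathrm{exc}_{\eta^0}(\kappa_1)<9\delta$.

At a kept output, (8) gives
$$\|\mathbb E[z_I\mid U]\|=\frac{\|\sum_i\pi_ib_iz_i\|}{\sum_i\pi_ib_i}\le20\,\varepsilon\sqrt R\,\delta^{-5/2}.$$
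By (2), the output $\bot$ contributes at most $1/n$ to $\mathbb E\|\mathbb E[z_I\mid U]\|^2$. Now (5) yields
$$\Psi^2\le400R\,\varepsilon^2\delta^{-5}+1/n. \tag{9}$$

**Step 5: the remaining term.** Consider the constant label functions $\theta e_1+(1-\theta)e_2$ with $\theta=\frac12\pm\frac1{8\sqrt n}$. The TCE is at least $|\mathbb E[P_1\mid g]-\theta|$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. The two-point bound gives $\varepsilon\ge1/(16\sqrt n)$, that is, $1/n\le256\varepsilon^2$. Then (9) implies $\Psi^2\le441R\,\varepsilon^2\delta^{-5}$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 3

**Upper bounds.** Suppose that $q_1,\dots,q_N$ have finite losses and that $\min_jD(m,q_j)\le\delta/2$ for all $m\in\Delta_K$. Fix $v\in\Delta_K$. By properness,
$$\min_j\langle m,\ell(q_j)\rangle\le\langle m,\ell(v)\rangle+\delta/2\quad\text{for all }m .$$
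Apply the minimax theorem on the coordinates where $\ell(v)$ is finite. It gives a probability vector $w(v)$ with
$$\sum_jw_j(v)\ell_y(q_j)\le\ell_y(v)+\delta/2\quad\text{for all }y .$$
We take the solution of least norm, for measurability. Sending $x$ to bin $j$ with probability $w_j(f(x))$ defines a channel of distortion at most $\delta/2$.

Pass the sample through this channel. In a bin with $k$ observations, of which $k_y$ have class $y$, predict $P_y=(k_y+1)/(k+K)$. We use the inequality
$$\mathbb E\frac1{1+\mathrm{Bin}(k,\theta)}\le\frac1{(k+1)\theta}.$$
With Jensen's inequality, it bounds the expected KL divergence in this bin by $\log\frac{k+K}{k+1}\le\frac K{k+1}$. Applying it again to the bin counts gives $\mathbb E\,\mathrm{KL}(m\|P)\le KN/n$. By Pinsker's inequality and (3), for both losses,
$$\mathbb E\,\mathrm{TCE}\le\sqrt{2KN/n},\qquad\mathbb E\,\mathrm{exc}\le\delta/2+2KN/n .$$
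So $n=\lceil4KN/\varepsilon^2\rceil$ suffices. For the Brier loss, take $N=\mathcal N(\sqrt{\delta/2})$.

For the log loss, put $s=\sqrt{\delta/(8K)}$. Given $m$, let $u_y=s(\lfloor\sqrt{m_y}/s\rfloor+1)$ and $q_y=u_y^2/\|u\|^2$. Using $\log x\le x-1$ twice,
$$\mathrm{KL}(m\|q)\le\sum_y\frac{(m_y-u_y^2)^2}{u_y^2}\le4Ks^2=\delta/2 .$$
Each $u$ corresponds to a grid cube of side $s$ that meets the unit sphere. These cubes lie in the shell of half-width $s\sqrt K$ around the sphere. The unit ball has volume at most $(2\pi e/K)^{K/2}$, so comparing volumes gives $N\le(C/\delta)^{(K-1)/2}$. The factor $K$ in $n$ is absorbed into $C$.

**Lower bounds.** Let $\rho(p,q)=\|p-q\|$ for the Brier loss and $\rho(p,q)=\|\sqrt p-\sqrt q\|$ for the log loss. In both cases $D\ge\rho^2$. Take $v_1,\dots,v_N\in\Delta_K$ with first two coordinates at least $1/8$ and pairwise distances at least $r=130\sqrt\delta$.

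Let $X$ be uniform on $\{1,\dots,N\}$ and $f(i)=v_i$. With independent uniform signs $\sigma_i$, set
$$\eta_i=v_i+a\sigma_i(e_1-e_2),\qquad a=4\varepsilon\le1/16 .$$
Then $D(\eta_i,v_i)\le16a^2\le256\delta$. The loss guarantee gives $\mathbb ED(\eta_X,P)\le257\delta$, and hence $\mathbb E\rho(v_X,P)^2\le1026\delta$. Let $\hat X$ index the $v_i$ nearest to $P$. By Markov's inequality, $\Pr(\hat X\ne X)\le1/4$.

Put $w_i=\Pr(X=\hat X=i\mid g)\le1/N$. Since $\hat X$ is a function of $P$,
$$\mathrm{TCE}_\eta(g)\ge\sum_i\big|\mathbb E[\mathbf 1_{\hat X=i}(Y_1-P_1)\mid g,\sigma]\big|=\sum_i|aw_i\sigma_i+\beta_i|,$$
where $Y_1,P_1$ denote first coordinates and $\beta_i$ depends only on $g$ and the other signs. Given the sample and the seed, the signs are independent, with some means $\bar\sigma_i$. The $i$th term therefore has conditional expectation at least $aw_i(1-|\bar\sigma_i|)$. Hence
$$\varepsilon\ge a\Big(\tfrac34-\max_i\mathbb E|\bar\sigma_i|\Big).$$

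Here $\mathbb E|\bar\sigma_i|$ is the total variation distance between the sample laws given $\sigma_i=\pm1$. For fixed other signs, their KL divergence is at most $128na^2/N$. Pinsker's inequality and convexity give $\mathbb E|\bar\sigma_i|\le8a\sqrt{n/N}$. As $\varepsilon=a/4$, we obtain $n\ge N/(4096\varepsilon^2)$.

It remains to choose the points. For the Brier loss, a maximal packing of $(e_1+e_2)/4+\Delta_K/2$ has $N\ge\mathcal N(2r)$. For the log loss, let the square roots of coordinates $2,\dots,K$ range over a maximal $r$-packing of
$$[3/8,1/2]\times[0,(2K)^{-1/2}]^{K-2}.$$
The first coordinate is then at least $1/4$, and comparing volumes gives $N\ge(c/r)^{K-1}$. ∎

We also justify the Brier rate for $K\ge\delta^{-2}$. The empirical distribution of $k$ draws from $v$ has mean squared error at most $1/k$, so $\mathcal N(k^{-1/2})\le K^k$. Conversely, a greedy choice gives at least $(K/4k)^{k/2}$ subsets of size $k$ with pairwise intersections at most $k/2$. Their uniform distributions are $k^{-1/2}$-separated. Taking $k\asymp1/\delta$ gives $K^{\Theta(1/\delta)}$ on both sides.

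### C.2 Proof of Theorem 4

**The channel.** Let $G$ be an independent standard Gaussian vector, and set
$$\theta=\min\Big\{1,\frac{\delta}{4L\sqrt{2\log(2K\Lambda)}}\Big\},\qquad U=X\cos\theta+G\sin\theta,\qquad q(U)=f(U).$$
The distortion is at most $2\mathbb EZ$, where $Z=\max_y|F_y(U)-F_y(X)|$.

We use the Maurey–Pisier rotation argument [21]. First let $X\sim\gamma$. Then $X_u=X\cos u+G\sin u$ and its derivative $X_u'$ are independent standard Gaussians. For smooth $F_y$,
$$F_y(U)-F_y(X)=\int_0^\theta\langle\nabla F_y(X_u),X_u'\rangle\,du .$$
Jensen's inequality gives $\mathbb Ee^{s(F_y(U)-F_y(X))}\le e^{s^2\theta^2L^2/2}$ for all real $s$. This extends to Lipschitz $F_y$ by approximation. For $X\sim\mu$, Cauchy–Schwarz then gives $\mathbb Ee^{sZ}\le\sqrt{2K\Lambda}\,e^{s^2\theta^2L^2}$ for $s>0$. Optimizing $s$ yields $\mathbb EZ\le\theta L\sqrt{2\log(2K\Lambda)}$. So the distortion is at most $\delta/2$.

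**The estimator.** Let $h_\alpha$ be the orthonormal Hermite polynomials. By Mehler's formula, the vector of joint densities of $U$ and each class, with respect to $\gamma$, is
$$\nu=\sum_\alpha(\cos\theta)^{|\alpha|}c_\alpha h_\alpha,\qquad c_\alpha=\mathbb E[h_\alpha(X)Y],\qquad\sum_\alpha\|c_\alpha\|^2\le\Lambda .$$
Form $\hat\nu$ by keeping $|\alpha|\le k$ and replacing $c_\alpha$ by its sample average. There are at most $(d+1)^k$ terms. Gaussian hypercontractivity gives $\|h_\alpha\|_{L^4(\gamma)}^2\le3^{|\alpha|}$, so $\mathbb Eh_\alpha(X)^2\le\sqrt\Lambda\,3^k$. With $n=(9d+9)^k$,
$$\mathbb E\int\|\hat\nu-\nu\|^2d\gamma\le\Lambda e^{-k\theta^2}+\frac{\sqrt\Lambda\,(3d+3)^k}{n}\le2\Lambda e^{-k\theta^2}.$$

Let $\hat m$ be the normalized positive part of $\hat\nu$, or the uniform vector if that part vanishes. Since $m=\nu/\|\nu\|_1$, we have $\|\nu\|_1\|\hat m-m\|_1\le2\|\hat\nu-\nu\|_1$ pointwise. Choose
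$$t=\frac{(\varepsilon\delta)^2}{100K},\qquad k=\Big\lceil\theta^{-2}\log\frac{8K\Lambda}{t^2}\Big\rceil .$$
Then $\mathbb E\|\hat m(U)-m(U)\|_1\le t$. By (3) and (4), the smoothed prediction has expected TCE at most $3t\le\varepsilon$. Its expected excess loss is at most
$$\delta/2+5t\log(K/t)\le\delta/2+5\sqrt{Kt}\le\delta.\qquad∎$$

### C.3 Proof of Proposition 1

Let $X\sim\gamma$, and put $\alpha_j=2\pi\Phi(X_j)$ for the coordinates $j\le d$. These are independent uniform angles. For each $j$, the model has four entries
$$\frac{1\pm\frac12\cos\alpha_j}{K},\qquad\frac{1\pm\frac12\sin\alpha_j}{K}.$$
Their logarithms are $3$-Lipschitz. Define the unit vector $b=d^{-1/2}(\cos\alpha_j,\sin\alpha_j)_{j\le d}$.

Consider a channel whose decoder has excess loss at most $\delta'\le1/100$ when $\eta=f$. Let $m=\mathbb E[f\mid U]$. All entries of $f$ and $m$ are at most $3/(2K)$, so strong convexity of the negative entropy gives
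$$\delta'\ge\mathbb E\,\mathrm{KL}(f\|m)\ge\frac K3\,\mathbb E\|f-m\|^2=\frac1{24}\mathbb E\|b-\mathbb E[b\mid U]\|^2 .$$
If $b'$ is a conditionally independent copy of $b$ given $U$, then $\mathbb E\langle b,b'\rangle\ge1-24\delta'$. For even $k$ and $z=b^{\otimes k}$, Jensen's inequality gives
$$\mathbb E\|\mathbb E[z\mid U]\|^2=\mathbb E\langle b,b'\rangle^k\ge(1-24\delta')^k. \tag{10}$$

Now let $b''$ be an independent copy of $b$. Then $\langle b,b''\rangle$ is an average of $d$ independent symmetric variables bounded by $1$. Its even moments are at most those of $N(0,1/d)$, so
$$\|\mathbb Ezz^\top\|^2\le\mathbb E\langle b,b''\rangle^{2k}\le(k/d)^k. \tag{11}$$

For the first claim, view a predictor with $N$ values as a channel. Combining (2), (10) and (11) gives $N\ge0.76^k(d/k)^{k/2}$. With $k=2\lfloor d/8\rfloor$, this is at least $1.5^k\ge e^{cK}$.

For the second claim, take $\delta'=10\delta$ and $k=2\lfloor(\log K)/(600\delta)\rfloor$, so that $(1-24\delta')^k\ge1/K$. Suppose that $n\le(d/k)^{k/2}$. Then $z$ is admissible by (11), and (1) and (10) give $\Psi_n(10\delta)\ge K^{-1/2}$. Apply Theorem 2 to the log loss divided by $\log(2K)$. For fixed $\delta$, it gives $\varepsilon\ge K^{-1/2}/\mathrm{polylog}\,K$, which exceeds $1/K$ for large $K$. A $(1/K,\delta)$-valid recalibrator therefore needs $n>(d/k)^{k/2}\ge K^{c(\log K)/\delta}$. ∎
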